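# CONVEXIFICATION OF NATURAL QUASI CONE-CONVEX MAPPINGS BY REPARAMETRIZATION WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $C$ be a closed convex pointed cone with nonempty interior in a finite-dimensional space $Z$. We ask when natural quasi $C$-convex mappings are $C$-convex mappings written in other variables. Given a compact convex set $E\subseteq\mathbb R^n$, every continuous natural quasi $C$-convex mapping on $E$ becomes arbitrarily close to $C$-convex under continuous surjective reparametrizations, not necessarily injective, if and only if $\dim E\le1$ or $\dim Z\le2$. In every other case, one such mapping has a range that is not a Hausdorff limit of ranges of $C$-convex mappings. Locally, under a strict second-order form of natural quasi $C$-convexity, we find all polyhedral and all homogeneous cones for which a smooth change of variables always gives $C$-convexity. They are those of dimension at most three, the Lorentz cones, and the product of a half-line with the three-dimensional Lorentz cone. Applications to symmetric vector quasi-equilibrium problems and set-valued mappings are given.

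**Key words:** *natural quasi cone-convexity, change of variables, homogeneous cone, symmetric vector quasi-equilibrium problem*

**Mathematics Subject Classification:** *26B25, 49J53, 90C29*

## 1 Introduction

Natural quasi cone-convexity, studied by Tanaka [14], is a standard substitute for cone-convexity in vector minimax and equilibrium theory. It amounts to quasiconvexity of all positive linear scalarizations, a condition considered by Jeyakumar et al. [11]. Han, Gong and Huang [8] obtained efficient solutions of symmetric vector quasi-equilibrium problems first for $C$-convex costs and then for natural quasi $C$-convex costs. To separate the two classes, they used the mapping
$$\Phi(x)=(\sin x,\,2-\sin x)+B_Z,\qquad x\in[0,\pi/2],$$
where $B_Z$ is the unit disc. The substitution $t=\sin x$ makes this mapping $C$-convex. Since efficiency does not depend on how strategies are labelled, one may ask whether the larger class contains anything more than relabelled $C$-convex mappings.

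Several related results are known. Ararat et al. [1] showed that the two notions coincide for conditional risk measures under locality and other mild conditions. In one variable, Barczy and Páles [2, Theorem 2.1] made a whole family of functions monotone by one positive weight, under differentiability and sign conditions. Applied to derivatives, this is a simultaneous convexification of an interval. A similar weighting appears in [5]. Wang and Ye [15] studied when one scalar function is convex for some affine connection. We know of no answer to the above question for vector-valued mappings of several variables.

We give a global answer and a local one, for solid cones in finite dimensions.

- For every such cone, approximate convexification of all continuous natural quasi $C$-convex mappings on a compact convex set $E$ is possible exactly when $\dim E\le1$ or $\dim Z\le2$ (Theorem 3.2). The case $\dim E=1$ is an approximate, nonsmooth counterpart of [2].
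- Under a strict second-order condition, local convexification depends on the shape of the cone. We classify the polyhedral and homogeneous cones that always allow it (Theorem 3.9).
- For polyhedral cones of dimension at least four, the local obstruction survives arbitrary reparametrizations and small errors (Theorem 3.6).

Section 2 contains definitions and a second-order criterion. The main theorems are proved in Section 3 and applied in Section 4.

## 2 Preliminaries

Let $Z\ne\{0\}$ be a finite-dimensional normed space, and let $C\subseteq Z$ be a closed convex pointed cone with a fixed $e\in\operatorname{int}C$. Write $w\le w'$ if $w'-w\in C$. The set
$$K=\{z\in C^*:z(e)=1\}$$
is compact and convex, of dimension $\dim Z-1$. We regard elements of $Z$ as affine functions on $K$. *Quadratic* means homogeneous of degree two.

The Lorentz cones are $L_k=\{(t,w)\in\mathbb R\times\mathbb R^{k-1}:t\ge|w|\}$, $k\ge2$. A cone is *homogeneous* if its linear automorphisms act transitively on its interior. A *section* of $C$ is a cone $C\cap W$ in a linear subspace $W$ that meets $\operatorname{int}C$.

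**Definition 2.1** (see [8]). A set-valued mapping $\Phi$ from a convex set to $Z$ is *natural quasi $C$-convex* if, for all $x_1,x_2$ and $t\in[0,1]$, there is $\lambda\in[0,1]$ with
$$\lambda\Phi(x_1)+(1-\lambda)\Phi(x_2)\subseteq\Phi(tx_1+(1-t)x_2)+C.$$
It is *$C$-convex* if one can always take $\lambda=t$.

Mappings are single-valued until Subsection 4.2. The next lemma is known (see [1]). Its nontrivial direction follows by strictly separating $[f(x_1),f(x_2)]$ from $f(tx_1+(1-t)x_2)+C$.

**Lemma 2.2.** *A mapping $f$ is natural quasi $C$-convex if and only if $z\circ f$ is quasiconvex for every $z\in K$.*

**Definition 2.3.** (i) A continuous mapping $f:E\to Z$ is *approximately convexifiable* if, for every $\varepsilon>0$, there are a compact convex set $U$ in a Euclidean space, a continuous surjection $\phi:U\to E$ and a continuous $C$-convex $g:U\to Z$ with $\|g-f\circ\phi\|\le\varepsilon$ on $U$.

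(ii) A bounded set in $Z$ is an *approximate convex range* if it is a Hausdorff limit of ranges of $C$-convex mappings. These may be defined on convex subsets of arbitrary vector spaces, and no continuity is required.

**Definition 2.4.** A pair $(A,Q)$, with $A:\mathbb R^n\to Z$ linear and $Q:\mathbb R^n\to Z$ quadratic, is *regular* if
$$Q(d)\in\operatorname{int}C+\mathbb R\,Ad\qquad\text{for all }d\ne0.$$
A *lift* of the pair is a quadratic mapping $\tilde Q:\mathbb R^n\to C$ such that $\tilde Q-Q$ takes values in $A(\mathbb R^n)$. A twice continuously differentiable mapping $f$ is *regular at $x_0$* if $A=f'(x_0)$ and $Q(d)=\frac12f''(x_0)(d,d)$ form a regular pair.

By separation, regularity means that
$$z\in K,\quad |d|=1,\quad z(Ad)=0\quad\Longrightarrow\quad z(Q(d))>0.\tag{2.1}$$
Every twice continuously differentiable natural quasi $C$-convex mapping satisfies (2.1) with "$\ge$" at interior points. Conversely, (2.1) is an open condition, by compactness. So if $f$ is regular at $x_0$, no function $z\circ f$ has an interior maximum on a segment near $x_0$. By Lemma 2.2, $f$ is then natural quasi $C$-convex on a ball about $x_0$.

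**Definition 2.5.** The cone $C$ is *locally convexifying* if the following holds for every $n$ and every $f$ that is regular at a point $x_0\in\mathbb R^n$. There is a twice continuously differentiable diffeomorphism $\phi$ from a ball about $0$ onto a neighborhood of $x_0$ such that $\phi(0)=x_0$ and $f\circ\phi$ is $C$-convex.

**Lemma 2.6.** *The cone $C$ is locally convexifying if and only if every regular pair has a lift. In that case:*

(i) *$\phi$ can be chosen polynomial of degree at most two, with the Hessian of $z\circ f\circ\phi$ at $0$ positive definite for every $z\in K$;*

(ii) *every section of $C$ is locally convexifying;*

(iii) *if $u\notin C\cup(-C)$ and a quadratic mapping $Q$ takes values in $C+\mathbb Ru$, then $Q+qu$ takes values in $C$ for some real quadratic form $q$.*

*Proof.* Suppose that $\phi$ convexifies $f(x)=Ax+Q(x)$ at $0$, and put $J=\phi'(0)^{-1}$. Then $\frac12(f\circ\phi)''(0)(Jd,Jd)$ is a lift.

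Conversely, suppose that every regular pair has a lift. For small $\eta>0$, the pair $(A,Q-\eta|\cdot|^2e)$ is still regular. Lifting it gives a quadratic $\Gamma:\mathbb R^n\to\mathbb R^n$ with $Q(d)+A\Gamma(d)\in\operatorname{int}C$ for $d\ne0$. Put $\phi(y)=x_0+y+\Gamma(y)$. The Hessian of $z\circ f\circ\phi$ at $0$ is $2z\circ(Q+A\Gamma)$. Since $K$ is compact, these Hessians remain positive definite on a common ball. This proves the equivalence and (i).

Part (ii) holds because a lift of a $W$-valued pair is $W$-valued.

For (iii), put $Q_\varepsilon=Q+\varepsilon|\cdot|^2e$. We find, by induction on $n$, a form $q_\varepsilon$ with $Q_\varepsilon+q_\varepsilon u\in\operatorname{int}C$ off the origin. Once this has been arranged on the hyperplane $d_n=0$, the corrected mapping forms a regular pair with $Ad=d_nu$, and the preceding argument applies. Since $u$ takes both signs on $K$, the forms $q_\varepsilon$ are bounded as $\varepsilon\to0$. Any limit point is the required $q$. □

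## 3 Convexification Theorems

### 3.1 Global convexification

**Lemma 3.1.** *Let $\Delta_1,\dots,\Delta_N\in Z$. Suppose that for each $k<N$ there is $\rho_k>0$ with $\Delta_k\le\rho_k\Delta_{k+1}$. Then there is a $C$-convex polygonal path $\gamma:[0,1]\to Z$ with $\gamma(0)=0$ and successive increments $\Delta_k$. Such a $\rho_k$ exists whenever $\Delta_{k+1}\in\operatorname{int}C$ or $-\Delta_k\in\operatorname{int}C$.*

*Proof.* Traverse the $k$th side in time $\tau_k$, where $\tau_k/\tau_{k+1}=\rho_k$ and $\sum\tau_k=1$. The velocities then increase. For the last assertion, take $\rho_k$ large or small, respectively. □

**Theorem 3.2.** *For a nonempty compact convex set $E\subseteq\mathbb R^n$, the following statements are equivalent.*

(a) *Every continuous natural quasi $C$-convex $f:E\to Z$ is approximately convexifiable.*

(b) *The range of every such $f$ is an approximate convex range.*

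(c) *$\dim E\le1$ or $\dim Z\le2$.*

*Proof.* Clearly (a) implies (b).

**(b) implies (c).** Let $\dim E\ge2$ and $\dim Z\ge3$. A compact convex set of dimension at least two has three distinct exposed points. Choose nonnegative affine functions $b_i$, each vanishing only at one of them. For large $m$, the functions $mb_i-1$ have minimum $-1$ and positive pairwise sums.

Applied to $K$, this gives $u_i\in Z$ and $z_i\in K$ with $z_i(u_i)=-1$ and $u_i+u_j\in\operatorname{int}C$ for $i\ne j$. In particular, $z_i(u_j)>0$. Applied to $E$, it gives affine functions $a_i$. Put
$$t_i=\max\{0,-a_i\},\qquad f=t_1u_1+t_2u_2+t_3u_3 .$$
At most one $t_i$ is positive at each point, so $f(E)$ is the tripod $T=\bigcup_i[0,u_i]$.

For $z\in K$, at most one of the numbers $c_i=z(u_i)$ is negative. If none is, $z\circ f$ is convex. If $c_1<0$, the set $\{z\circ f\le r\}$ equals $\{a_1\le-r/c_1\}$ for $r<0$, and $\{c_2t_2+c_3t_3\le r\}$ for $r\ge0$. Both sets are convex. Thus $f$ is natural quasi $C$-convex.

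Suppose that the ranges of $C$-convex mappings $g_k$ converge to $T$. Choose three points whose images under $g_k$ tend to $u_1,u_2,u_3$, and parametrize their convex hull affinely by a fixed triangle. A pointwise convergent subnet yields a $C$-convex mapping $g$ from the triangle into $T$ that sends the vertices to the $u_i$.

In the open triangle, put
$$G_0=g^{-1}(0),\qquad G_i=\{z_i\circ g<0\}=g^{-1}((0,u_i]).$$
These four sets partition the open triangle. Since $z_i\circ g$ is convex and negative at a vertex, $G_i$ is nonempty, open and convex, and $G_0\subseteq\overline{G_i}$ for $i=1,2,3$.

A line $L$ separating $G_1$ from $G_2$ therefore contains $G_0$. Each of the two open parts into which $L$ cuts the triangle is connected and is covered by the disjoint open sets $G_1,G_2,G_3$. Hence these parts are $G_1$ and $G_2$. This forces $G_3\subseteq L$, a contradiction.

**(c) implies (a) when $\dim E\le1$.** We may take $E=[0,1]$. Put $a_0=0$, and let $a_k$ be the first point after $a_{k-1}$ at which $\Delta_k=f(a_k)-f(a_{k-1})$ has norm $\varepsilon$. The process stops at some $a_N$. If $N=0$, a constant $g$ suffices.

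If $\Delta_k\in C$, then $z(\Delta_k)>0$ for every $z$ in the relative interior of $K$. Quasiconvexity gives $z(\Delta_j)\ge0$ for $j>k$, so $\Delta_j\in C$. Symmetrically, $\Delta_k\in-C$ implies $\Delta_j\in-C$ for $j<k$.

Add $\eta e$ to the increments in $C$ and subtract it from those in $-C$, where $\eta>0$ and $N\eta\|e\|\le\varepsilon$. The hypothesis of Lemma 3.1 now holds at $k$ if $\Delta_{k+1}\in C$ or $\Delta_k\in-C$. Otherwise neither increment lies in $C\cup(-C)$. Natural quasi $C$-convexity then gives $\lambda\Delta_k\le(1-\lambda)\Delta_{k+1}$, necessarily with $0<\lambda<1$.

Let $g=f(0)+\gamma$, with $\gamma$ from Lemma 3.1. Let $\phi$ map the $k$th time interval increasingly onto $[a_{k-1},a_k]$, except that the last is mapped onto $[a_{N-1},1]$. Then $\|g-f\circ\phi\|\le4\varepsilon$.

**(c) implies (a) when $\dim Z\le2$.** We may assume that $C=\mathbb R^2_+$, with norm $|w_1|+|w_2|$. A scalar $f$ is replaced by $(f,0)$. All sets $\{f\le w\}$ are convex.

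*Step 1: the minimal values.* First, $f(E)+C$ is convex (compare [14]). Indeed, fix $x_0,x_1\in E$ and $\lambda\in[0,1]$, and put
$$\Lambda(t)=\{\theta\in[0,1]:f((1-t)x_0+tx_1)\le(1-\theta)f(x_0)+\theta f(x_1)\}.$$
These are nonempty intervals, and $\Lambda$ has closed graph. The sets of $t$ for which $\Lambda(t)$ meets $[0,\lambda]$ and $[\lambda,1]$, respectively, are closed, nonempty and cover $[0,1]$. So they intersect, and $\lambda\in\Lambda(t)$ for some $t$.

It follows that $h(s)=\min\{f_2(x):f_1(x)\le s\}$ is convex for $s\ge\alpha:=\min f_1$. It is nonincreasing and lower semicontinuous, hence continuous. Let $\beta$ be its least minimizer. Then $h$ decreases strictly on $[\alpha,\beta]$, and the minimal points of $f(E)$ are exactly
$$p(s)=(s,h(s)),\qquad s\in[\alpha,\beta].$$
The mapping $p$ is $C$-convex, and the fibres $f^{-1}(p(s))=\{f\le p(s)\}$ are convex.

*Step 2: descent paths.* Cover $E$ by compact convex subsets $E_1,\dots,E_M$, with $M\ge2$, on each of which $f$ has oscillation at most $\varepsilon$. Choose $x_i\in E_i$.

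Given a point $x$, let $x^*$ minimize $f_1+f_2$ on $\{f\le f(x)\}$. Its value is minimal. Move along $[x,x^*]$ until $f_1+f_2$ first drops by $\varepsilon$ or $x^*$ is reached. Along this piece, $f\le f(x)$ and $\|f-f(x)\|\le\varepsilon$. Starting from $x_i$ and repeating, we reach a point with some value $p(s_i)$ after finitely many pieces.

*Step 3: a path along the minimal values.* Partition $[\alpha,\beta]$ by nodes, including all $s_i$, so that $p$ has oscillation at most $\varepsilon$ between consecutive nodes. At each node $s$, choose $\sigma(s)\in f^{-1}(p(s))$. Join these points by segments, parametrized continuously so that $\sigma$ is constant near every node.

Between consecutive nodes $s<s'$, we have $f\circ\sigma\le(s',h(s))$. The inequality $f_2\ge h\circ f_1$ and strict decrease of $h$ then place $f\circ\sigma$ in $[s,s']\times[h(s'),h(s)]$. Hence $\|f\circ\sigma-p\|\le\varepsilon$.

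*Step 4: assembly.* Let $\omega_i$ start at $\sigma(s_i)$, move within its fibre to the end of the $i$th descent path, and follow that path backwards to $x_i$. Let it finish with a Peano loop at $x_i$ that fills $E_i$. On each of its finitely many pieces, $f$ stays within $2\varepsilon$ of its initial value. The increment of $f$ on each piece lies in $C$ and has norm at most $\varepsilon$.

Add a small positive multiple of $e$ to each increment and apply Lemma 3.1. Parametrizing $\omega_i$ by the same time intervals, we obtain a $C$-convex $\gamma_i$ with
$$\|p(s_i)+\gamma_i(t)-f(\omega_i(t))\|\le4\varepsilon,\qquad 0\le t\le1.$$
Its velocities lie in $C$, so it stays $C$-convex when extended by zero to $t<0$.

Let $U$ be the standard simplex in $\mathbb R^M$, and put $s(\mu)=\sum\mu_is_i$. Choose $\delta\in(0,\frac12)$ so that $\sigma(s(\mu))=\sigma(s_i)$ whenever $\mu_i\ge1-\delta$. With $t_i(\mu)=(\mu_i-1+\delta)/\delta$, define
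$$g(\mu)=p(s(\mu))+\sum_i\gamma_i(t_i(\mu)),\qquad
\phi(\mu)=\begin{cases}\omega_i(t_i(\mu))&\text{if }t_i(\mu)\ge0,\\ \sigma(s(\mu))&\text{if all }t_i(\mu)<0.\end{cases}$$
The sets $\{t_i\ge0\}$ are disjoint. Thus $\phi$ is a continuous surjection, $g$ is continuous and $C$-convex, and $\|g-f\circ\phi\|\le5\varepsilon$. □

**Example 3.3.** For $C=\mathbb R^3_+$ and the standard triangle $E\subseteq\mathbb R^3$, the counterexample can be taken as
$$f(\mu)=\sum_i\max\{0,2\mu_i-1\}\,u_i,$$
where $u_1=(-1,2,2)$, $u_2=(2,-1,2)$ and $u_3=(2,2,-1)$. This formula is the known barycentre mapping of a tripod; see [9].

### 3.2 Local convexification

**Theorem 3.4.** *The cone $C$ is locally convexifying if $\dim Z\le3$, if $C=L_k$, or if $C=\mathbb R_+\times L_3$.*

*Proof.* Let $(A,Q)$ be regular and $V=A(\mathbb R^n)$. If $V=\{0\}$, then $Q$ is a lift. If $V$ contains some $v\in\operatorname{int}C$, then $Q+m|\cdot|^2v$ is a lift for large $m$. We exclude these cases. Below we use only that $Q(d)\in\operatorname{int}C+V$ for $d\ne0$.

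*Codimension at most two.* Let $\pi:Z\to Z/V$ be the quotient mapping, with $\dim Z/V\le2$. Then $\pi(\operatorname{int}C)$ is an open half-line or an open sector of angle at most $180^\circ$. It contains the compact image of the unit sphere under $\pi\circ Q$. That image therefore lies in the cone generated by a basis $(\pi c_i)$ of $Z/V$ with $c_i\in\operatorname{int}C$. Thus $\pi\circ Q=\sum q_i\,\pi c_i$ with nonnegative quadratic forms $q_i$, and $\sum q_ic_i$ is a lift. This settles $\dim Z\le3$.

*Lorentz cones.* Use the form $\langle(t,w),(t',w')\rangle=tt'-w\cdot w'$. Suppose that $V\cap C=\{0\}$, so the form is negative definite on $V$. Let $P$ project onto $V^\perp$ along $V$. For $c\in\operatorname{int}C$, the quadratic form does not decrease along the segment from $c$ to $Pc$. Hence $Pc\in\operatorname{int}C$, and $P\circ Q$ is a lift.

Otherwise $V$ contains a nonzero boundary vector $\nu$ of $C$. Since $V$ misses $\operatorname{int}C$, we have $V\subseteq\nu^\perp$, so $\langle Q(d),\nu\rangle>0$ for $d\ne0$. Then $Q+m|\cdot|^2\nu$ is a lift for large $m$.

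*The cone $\mathbb R_+\times L_3$.* Only $V=\mathbb Ru$ remains. If the first coordinate of $u$ vanishes, apply the Lorentz case to the second factor. Otherwise take $u=(1,-p)$, and subtract a quadratic multiple of $u$ so that $Q=(0,R)$. Now $R(d)\in L_3+\mathbb R_+p$, and we need a quadratic form $q\ge0$ with $R-qp\in L_3$.

If $p\in L_3$, take $q=0$. If $-p\in L_3$, use the Lorentz case and add a large multiple of $|\cdot|^2$ to $q$.

In the remaining case, identify $L_3$ with the nonnegative polynomials of degree at most two in $t$. After an automorphism of $L_3$, we have $p(t)=t$. Then $R$ is represented by a symmetric matrix polynomial $R(t)$ that is positive semidefinite for $t\ge0$.

Every real symmetric matrix polynomial in one variable that is positive semidefinite on $\mathbb R$ equals $B^TB$ for a rectangular real matrix polynomial $B$ [3, Section 7]. Hence $R(s^2)=B(s)^TB(s)$ with $B(s)=B_0+sB_1+s^2B_2$. Taking even parts gives the matrix Markov–Lukács representation (compare [4])
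$$R(t)=(B_0+tB_2)^T(B_0+tB_2)+tB_1^TB_1 .$$
So $q(d)=|B_1d|^2$ works. □

**Lemma 3.5.** *Let $C$ be polyhedral with $\dim Z\ge4$. There are $u\notin C\cup(-C)$, functionals $z_1,z_2\in K$ and a quadratic $Q:\mathbb R^2\to C+\mathbb Ru$ such that:*

(i) *$z_i(u)=0$ and $z_i(Q(d))=d_i^2$ for $i=1,2$, and $Q(1,-1)\in C$;*

(ii) *there is no quadratic form $q$ for which $Q+qu$ takes values in $C$.*

*Proof.* Positive functionals on a subspace containing $e$ extend to positive functionals on $Z$. Passing to a section, we may therefore assume that $\dim Z=4$. Then $K$ is a three-dimensional polytope.

Choose an edge $[v,v']$ of $K$, and choose $u$ positive at $v,v'$ and negative at all other vertices. Each vertex $z$ of the polygon $\Pi=K\cap\{u=0\}$ is interior to an edge of $K$. Let $F_z\subseteq Z^*$ be the two-dimensional span of that edge. These planes are distinct. At least two contain $v$, and at least two contain $v'$.

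If every three consecutive planes had a common line, all the planes would contain one line. That line would be both $\mathbb Rv$ and $\mathbb Rv'$. Hence there are consecutive vertices $z_1,z_3,z_2$, in this order, with
$$F_{z_1}\cap F_{z_2}\cap F_{z_3}=\{0\}.$$

Choose $c_j\in Z$ with $z_i(c_j)=\delta_{ij}$. Each of $c_1,c_2$ vanishes on a side of $\Pi$, so both are positive at all other vertices of $\Pi$. For small $\kappa>0$,
$$Q(d)=d_1^2c_1+d_2^2c_2+\kappa(d_1+d_2)^2c_3$$
is therefore nonnegative on $\Pi$. Farkas' lemma gives $Q(d)\in C+\mathbb Ru$. Adding a multiple of $d_1^2u$ arranges $Q(1,-1)\in C$.

Suppose that $\tilde Q=Q+qu$ takes values in $C$. The linear mapping $z\mapsto z\circ\tilde Q$ sends $Z^*$ onto the three-dimensional space of binary quadratic forms, so its kernel is a line. The form at $z_i$ has rank one. It is a proper convex combination of the positive semidefinite forms at the ends of the corresponding edge, so both are multiples of it. Thus every $F_{z_i}$ contains the kernel, a contradiction. □

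**Theorem 3.6.** *Let $C$ be polyhedral, $\dim Z\ge4$ and $n\ge2$. With $u,Q$ from Lemma 3.5, define*
$$f(x)=(x_1+x_2)u+Q(x_1,x_2)+\varepsilon|x|^2e,\qquad x\in\mathbb R^n.$$
*For every sufficiently small $\varepsilon>0$, the mapping $f$ is regular at $0$, and there is no bounded neighborhood $N$ of $0$ for which $f(N)$ is an approximate convex range. In particular, $C$ is not locally convexifying.*

*Proof.* Regularity follows from $Q(d)\in C+\mathbb Ru$ and $Q(1,-1)\in C$.

Suppose that the second assertion fails along a sequence $\varepsilon\to0$, with neighborhoods $N$ depending on $\varepsilon$. Let $b_1,b_2$ be the first two coordinate vectors. Put $R=\varepsilon^{-1/4}$, and choose $r>0$ with $rR^2\to0$ and $\pm rRb_i\in N$. Take a $C$-convex $g$ whose range is at Hausdorff distance $o(r^2)$ from $f(N)$. Choose points $a_i^\pm$ with $g(a_i^\pm)=f(\pm rRb_i)+o(r^2)$.

*Step 1: estimates on a simplex.* For probability weights $\mu=(\mu_i^\pm)$, put
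$$G(\mu)=r^{-2}g\Big(\sum\mu_i^\pm a_i^\pm\Big),\qquad m_i=R(\mu_i^+-\mu_i^-).$$
There are points $\psi=\psi(\mu)\in r^{-1}N$ such that, uniformly in $\mu$,
$$G(\mu)=r^{-1}(\psi_1+\psi_2)u+Q(\psi_1,\psi_2)+\varepsilon|\psi|^2e+o(1).\tag{3.1}$$
Since $\varepsilon R^2\to0$, Jensen's inequality gives
$$G(\mu)\le r^{-1}(m_1+m_2)u+R^2\sum_i(\mu_i^++\mu_i^-)Q(b_i)+o(1).\tag{3.2}$$
Applying $z_i$, we obtain
$$z_i(G)=\psi_i^2+\varepsilon|\psi|^2+o(1)\le R^2(\mu_i^++\mu_i^-)+o(1).\tag{3.3}$$
In particular, $Q(\psi_1,\psi_2)=O(R^2)$. Choose $z^\pm\in K$ with $\pm z^\pm(u)>0$. Applying these to (3.1) and (3.2), and using $rR^2\to0$, yields
$$\psi_1+\psi_2=m_1+m_2+o(1).\tag{3.4}$$
On the edge $\mu_2^\pm=0$, (3.3) and (3.4) give $z_2(G)=o(1)$, and $z_1(G)=m_1^2+o(1)$ for bounded $m_1$. The symmetric statement holds on the edge $\mu_1^\pm=0$.

*Step 2: identification of the limit.* For $s$ in a bounded subset of $\mathbb R^2$ and large $R$, take $\mu_i^\pm=\frac14\pm\frac{s_i}{2R}$. This is the midpoint of two points on the above edges, with $m_1=2s_1$ and $m_2=2s_2$, respectively. Thus
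$$z_i(G)\le2s_i^2+o(1).$$
Hence $\psi_1$, $\psi_2$ and $\varepsilon|\psi|^2$ are locally uniformly bounded in $s$. Along a subnet they converge pointwise on $\mathbb R^2$ to $\rho_1$, $\rho_2$ and $\eta\ge0$. The functions $h_i=\rho_i^2+\eta$ are convex, and
$$h_i\le2s_i^2,\qquad\rho_1+\rho_2=s_1+s_2.$$

A convex function bounded above on a line is constant there. So $h_1$ does not depend on $s_2$. At $s_2=0$ we have $\rho_2=\eta=0$ and $\rho_1=s_1$, whence $h_1=s_1^2$. Similarly, $h_2=s_2^2$. Therefore $|\rho_i|\le|s_i|$. On the open positive quadrant, this forces $\rho=s$ and $\eta=0$.

*Step 3: the contradiction.* Fix a closed triangle in this quadrant. By (3.1), on this triangle $G=q_\varepsilon u+P_\varepsilon$, where the $P_\varepsilon$ are uniformly bounded and converge pointwise to $Q$ along the subnet.

Subtract from $q_\varepsilon$ the affine function that agrees with it at the vertices. This preserves $C$-convexity. Jensen's inequality for $z^\pm\circ G$ then bounds $q_\varepsilon$ uniformly. A further subnet gives a function $q$ such that $Q+qu$ is $C$-convex on the triangle.

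The function $q$ is continuous in the interior, because $z^+\circ(Q+qu)$ is convex. Mollification replaces $q$ by a smooth function $\bar q$ and changes $Q$ only by an affine term. At an interior point we obtain $Q(d)+\frac12\bar q''(d,d)u\in C$ for all $d$. This contradicts Lemma 3.5(ii). □

**Example 3.7.** For $C=\mathbb R^4_+$, take $e=(1,1,1,1)$, $u=(1,1,-1,-1)$ and
$$Q(x)=(x_1^2+x_1x_2,\ x_2^2-x_1x_2,\ x_1^2-x_1x_2,\ x_2^2+x_1x_2).$$
The four sums $Q_i+Q_j$ with $i\le2<j$ are squares, so $Q$ takes values in $C+\mathbb Ru$. Part (i) of Lemma 3.5 holds with $z_i(w)=(w_i+w_{i+2})/2$. A form $q$ as in part (ii) would vanish at $(1,0)$, $(0,1)$ and $(1,1)$, hence identically, whereas $Q_1$ is indefinite. The mechanism is the classical failure of lattice properties for the order on quadratic forms; compare [12].

**Lemma 3.8.** *None of the following cones is locally convexifying:*

(i) *$C_1=\{(a,b,c,x,y):a,b,c\ge0,\ x^2\le ab,\ y^2\le ac\}$;*

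(ii) *the cone $C_2$ of positive semidefinite quadratic forms in $(v_1,v_2,v_3)$ without a $v_2v_3$ term;*

(iii) *$\mathbb R_+\times L_4$.*

*Proof.* (i) Take $u=(0,1,-1,0,0)$ and
$$Q(d)=(|d|^2,\ |d|^2,\ 0,\ d_1^2-d_2^2,\ 2d_1d_2),\qquad d\in\mathbb R^2.$$
For $d\ne0$, we have $Q(d)+qu\in C_1$ exactly when $q=-4d_1^2d_2^2/|d|^2$. This is not a quadratic form, so the property in Lemma 2.6(iii) fails.

(ii) For $d\in\mathbb R^2\setminus\{0\}$, the form
$$P(d)(v)=(v_1d_2-v_2d_1)^2+(v_1d_1-v_3d_2)^2$$
belongs to $C_2$. It vanishes exactly on the line spanned by $v(d)=(d_1d_2,d_2^2,d_1^2)$.

Evaluation at $v(d)$ identifies the span of $C_2$ with the binary quartics in $d$. Write $d=(\cos\theta,\sin\theta)$, and let $w_0,w_1,w_2$ correspond to $1,\cos4\theta,\sin4\theta$. Define
$$Ad=d_1w_1+d_2w_2,\qquad Q(d)=mP(d)-(d_1^2-d_2^2)w_1+2d_1d_2w_2-\tfrac12|d|^2w_0 .$$
At $v(d)$, these forms take the values $\cos3\theta$ and $-\cos6\theta-\frac12$. The second equals $\frac12$ whenever the first vanishes. By compactness, for large $m$,
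$$|d|=|v|=1,\quad(Ad)(v)=0\quad\Longrightarrow\quad Q(d)(v)>0.$$

Finsler's theorem [6] says that a quadratic form which is positive on the nonzero zeros of another becomes positive definite after adding a suitable multiple of the latter. Hence $(A,Q)$ is regular.

A lift would have the form $Q+q_1w_1+q_2w_2$, with quadratic $q_1,q_2$. Its value at $v(d)$ is
$$-\cos6\theta-\tfrac12+q_1(d)\cos4\theta+q_2(d)\sin4\theta .$$
This has mean $-\frac12$ over $\theta$, so it cannot be nonnegative.

(iii) Identify $L_4$ with the affine functions that are nonnegative on the closed unit ball $B\subseteq\mathbb R^3$. For $d\in\mathbb R^3$, put
$$R_0(d)(x)=|d|^2-\sqrt3\,(d_2d_3x_1+d_1d_3x_2+d_1d_2x_3).$$
Let $\xi_0=(1,1,1)$, $\xi_1=(1,-1,-1)$, $\xi_2=(-1,1,-1)$, $\xi_3=(-1,-1,1)$ and $x^j=\xi_j/\sqrt3$. We have $|d|^4\ge3\sum_{i<j}d_i^2d_j^2$, with equality exactly when $d_1^2=d_2^2=d_3^2$. Hence $R_0(d)\ge0$ on $B$. For $d\ne0$, it vanishes only when $d\in\mathbb R\xi_j$ and $x=x^j$ for some $j$.

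Put $p(x)=-\sqrt3\,\xi_0\cdot x$ and $G(d)=2|d|^2-5(\xi_0\cdot d)^2$. Then
$$p(x^j)=G(\xi_j)=1\quad(j=1,2,3),\qquad p(x^0)=-3,\qquad G(\xi_0)=-39.$$
By compactness, for small $\varepsilon>0$ and all $d\ne0$, the function $R(d)=R_0(d)+\varepsilon G(d)$ is positive on $B\cap\{p\ge0\}$. The Lagrange multiplier theorem gives $R(d)\in L_4+\mathbb R_+p$. Thus $Q=(0,R)$ takes values in $(\mathbb R_+\times L_4)+\mathbb R(1,-p)$.

If the cone were locally convexifying, Lemma 2.6(iii) would give a quadratic form $q\ge0$ with $R-qp\ge0$ on $B$. Evaluation at $(\xi_j,x^j)$ yields $q(\xi_j)\le\varepsilon$ for $j=1,2,3$, and $q(\xi_0)\ge13\varepsilon$. But $\sqrt q$ is a seminorm and $\xi_0=-\xi_1-\xi_2-\xi_3$, so $q(\xi_0)\le9\varepsilon$. This is a contradiction. □

**Theorem 3.9.** *Let $C$ be polyhedral or homogeneous. Then $C$ is locally convexifying if and only if $\dim Z\le3$, or $C$ is linearly isomorphic to a Lorentz cone or to $\mathbb R_+\times L_3$.*

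*Proof.* Sufficiency is Theorem 3.4, and Theorem 3.6 settles polyhedral cones.

For homogeneous cones we use Ishi's matrix realization [10]; see also [7, Section 3]. Every such cone is isomorphic to the cone of positive semidefinite symmetric block matrices $(X_{lk})_{1\le k,l\le r}$ with $X_{kk}=x_kI$ and $X_{lk}\in V_{lk}$ for $k<l$. The linear spaces $V_{lk}$ satisfy
$$V_{lk}V_{kj}\subseteq V_{lj},\qquad V_{lj}V_{kj}^T\subseteq V_{lk}\quad(j<k<l),\qquad MM^T\in\mathbb RI\quad(M\in V_{lk}).$$
Restricting the off-diagonal blocks to subspaces gives sections, so Lemma 2.6(ii) applies.

Suppose that $C$ is locally convexifying. Its diagonal section is $\mathbb R^r_+$, so $r\le3$ by Theorem 3.6. Two diagonal blocks together with $V_{lk}$ give $L_{2+\dim V_{lk}}$. Thus $r\le2$ gives a half-line or a Lorentz cone. Let $r=3$.

Suppose first that $V_{31}$ and $V_{32}$ are nonzero. Take $X_{21}=0$, $X_{31}=xM$ and $X_{32}=yM'$, where $MM^T=M'M'^T=I$. By Schur complements, positive definiteness means $x_1,x_2>0$ and $x_3>x^2/x_1+y^2/x_2$. This section is $C_2$, contradicting Lemma 3.8.

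Suppose next that some other two of the three spaces are nonzero. A product of matrices with orthonormal rows is nonzero, so $V_{32}V_{21}\subseteq V_{31}$ leaves only the case $V_{21},V_{31}\ne0$, $V_{32}=0$. Take $X_{21}=xM$ and $X_{31}=yM'$, again with orthonormal rows. Since $M'M^T=0$, the projections $M^TM$ and $M'^TM'$ have orthogonal ranges. Positive definiteness now means $x_2,x_3>0$, $x^2<x_1x_2$ and $y^2<x_1x_3$. This section is $C_1$, again a contradiction.

Hence at most one $V_{lk}$ is nonzero, and $C\cong\mathbb R_+\times L_k$. Lemma 3.8(iii) gives $k\le3$. □

**Remark 3.10.** Theorem 3.9 does not classify arbitrary cones of dimension at least four. The obstructions in Lemma 3.8 concern twice continuously differentiable changes of variables, whereas those in Theorems 3.2 and 3.6 concern all reparametrizations. For two criteria, we have not decided whether $\phi$ in Theorem 3.2 can be chosen to be a homeomorphism.

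## 4 Applications

### 4.1 Symmetric vector quasi-equilibrium problems

In the problem (SVQEP) of [8], two players choose $x\in E$ and $y\in D$ under constraint mappings $S$ and $H$, and minimize vector costs $f(\cdot,y)$ and $g(x,\cdot)$. Efficient solutions exist for $C$-convex costs by [8, Theorem 4.4], and for natural quasi $C$-convex costs by [8, Theorem 4.7].

Let $E=D\subseteq\mathbb R^n$ be compact and convex with $\dim E\ge2$, and let $\dim Z\ge3$. Take $S\equiv H\equiv E$, $f(x,y)=f_0(x)$ and $g(x,y)=f_0(y)$, where $f_0$ is the tripod mapping of Theorem 3.2. This problem meets the hypotheses of [8, Theorem 4.7]. No relabelling of the strategies by surjections from convex sets makes its costs $C$-convex, even up to a sufficiently small uniform error. So that theorem covers problems which relabelling cannot bring under [8, Theorem 4.4].

Locally, we have the following positive result.

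**Corollary 4.1.** *Let $C$ be one of the cones in Theorem 3.4, and let $f,g$ be twice continuously differentiable near $(x_0,y_0)\in\mathbb R^n\times\mathbb R^m$. Suppose that $f(\cdot,y_0)$ is regular at $x_0$ and $g(x_0,\cdot)$ is regular at $y_0$. Then there are separate local changes of the two variables, polynomial of degree at most two, after which each cost is $C$-convex in its player's variable on a product of balls.*

*Proof.* Apply Lemma 2.6(i) to both mappings. The resulting partial Hessians stay positive definite near the origin, uniformly over $z\in K$. □

The corollary concerns the costs only. The transformed constraint sets need not be convex.

### 4.2 Set-valued mappings

For set-valued mappings, such as the one in the Introduction, a local obstruction already occurs with two criteria and for every cone.

**Corollary 4.2.** *Let $\dim Z\ge2$ and $n\ge2$. On a ball about $0\in\mathbb R^n$ there is a continuous natural quasi $C$-convex mapping $\Phi$, with nonempty compact convex values, having the following property. For every neighborhood $N$ of $0$ in this ball, there is $\delta>0$ such that*
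$$\sup_{y\in U}d_H\big(\Psi(y),\Phi(\phi(y))\big)\ge\delta$$
*for every convex set $U$, every surjection $\phi:U\to N$ and every $C$-convex set-valued mapping $\Psi$ on $U$ with nonempty values. Here $d_H$ is the Hausdorff distance.*

*Proof.* Give $Z$ a Euclidean structure and choose distinct unit vectors $\zeta_1,\dots,\zeta_4\in C^*$. Let $f$ be the mapping of Theorem 3.6 for $\mathbb R^4_+$, restricted to a small ball on which it is natural quasi $\mathbb R^4_+$-convex. Put
$$\Phi(x)=\{w:\ |w|\le2,\ \ \zeta_i\cdot w\ge f_i(x)-1\ \ (i=1,\dots,4)\}.$$
On a sufficiently small ball, $w=0$ satisfies all inequalities strictly, so $\Phi$ is continuous. Any $\lambda$ that works for $f$ in Definition 2.1 also works for $\Phi$.

Since $\zeta_i\cdot\zeta_j<1$ for $i\ne j$, we have $(f_i(x)-1)\zeta_i\in\Phi(x)$ for small $x$. Hence
$$f_i(x)=1+\min_{w\in\Phi(x)}\zeta_i\cdot w.$$
If $\Psi$ is $C$-convex and uniformly within $\delta$ of $\Phi\circ\phi$, then the functions $y\mapsto1+\inf_{w\in\Psi(y)}\zeta_i\cdot w$ are convex and within $\delta$ of $f_i\circ\phi$. If this were possible for every $\delta>0$, then $f(N)$ would be an approximate convex range, contrary to Theorem 3.6. □

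For other notions of cone-convexity of set-valued mappings, see [13].
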